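# A short proof of the VRFT design theorem with robust stability guarantees based on Set Membership

Claude

*Autonomous unpublished manuscript*

**Abstract.** D'Amico and Farina combined Virtual Reference Feedback Tuning (VRFT) with Linear Matrix Inequalities (LMIs) that guarantee stability over a polytope of plants. We give one short proof of their design theorem for both of their control schemes, with feedforward and with integral action. The setting is theirs: a stable single-input single-output plant, two experiments with uncorrelated noises, a positive definite instrumental variable matrix and, for the asymptotic claim, stationary ergodic data. The proof computes no closed-loop transfer function and uses neither Lyapunov theory nor a robust stability theorem. As in the original proof, the equivalence with model reference control is an asymptotic identity between objectives under the ideal filter, up to a positive factor and an offset that depends on the filter. An example shows that the optimal gains of the two problems can nevertheless differ when the reference model cannot be matched.

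## I. Introduction

VRFT [1] tunes a controller from a batch of data by replacing a model reference criterion with a quadratic cost. It does not by itself ensure closed-loop stability. For related direct methods, stability has been enforced through small-gain constraints [2], [3]. D'Amico and Farina [4] instead bound the plant parameters by Set Membership (SM) identification, write the VRFT cost as an LMI, and add the robust stability LMIs of [5].

The main result of [4] is its Theorem 1, for a feedforward scheme, together with the counterpart for integral action, its Theorem 2. (All comparisons here refer to the arXiv version.) The two are proved separately. Each proof transforms the VRFT cost in several stages, expands the controller into polynomials, and derives and compares the transfer functions of the residual and of the closed loop. Stability is then quoted from [5].

In this paper we keep the three-part outline of [4], namely LMI, limit and stability, and remove most of the work within it.

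- Both controllers are written as one linear regression. The LMI then becomes the VRFT cost by a single substitution.
- The reference enters that regression through one scalar coefficient. This determines the residual without any formula for the closed loop.
- One test vector cancels the auxiliary matrices $P_i$ in the stability LMI and bounds the eigenvalues directly. The usual argument cancels the slack matrix instead and needs Lyapunov's theorem; see [5] and, for a recent use, [6].

The ingredients have precedents. The ideal filter and the repeated experiment come from [1]. The second point is the fictitious reference idea of Safonov and Tsao [7]. The test vector is the one behind the easy direction of Ando's characterization of the numerical radius [8], and it is related to the positive-real interpretation of slack variables in [9]. Our contribution is the shorter proof, together with an example that fixes the meaning of the statement.

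Section II gives the setting and Section III the uncertainty set. Section IV states and proves the theorem. Section V examines what it implies for optimal gains, and Section VI concludes.

**Notation.** The forward shift is $q$, and $v^*$ is the conjugate transpose of $v$. For a transfer function $T$, we set $\|T\|^2=\frac1{2\pi}\int_{-\pi}^{\pi}|T(e^{j\omega})|^2d\omega$. A filter is called stable if its impulse response is absolutely summable. Filters applied offline need not be causal.

Besides the ergodic theorem, the proof uses two textbook facts.

- *Schur complement:* if $G\succ0$, then $\begin{bmatrix}a&L\\L^T&G\end{bmatrix}\succeq0$ if and only if $a\ge LG^{-1}L^T$.
- *Parseval's formula:* if $T$ is stable and $u$ is stationary with spectral density $\Phi_u$, then $\mathbb E[(Tu)^2]=\frac1{2\pi}\int_{-\pi}^{\pi}|T|^2\Phi_u\,d\omega$.

## II. Problem statement

The plant has unknown parameter $\theta^o\in\mathbb R^{2n}$ and equations

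$$z(k+1)=\sum_{l=1}^n\big(\theta^o_l\,z(k-l+1)+\theta^o_{n+l}\,u(k-l+1)\big),\qquad y(k)=z(k)+d(k).\tag{1}$$

We write $z=P(q)u$. Two experiments of length $N$ with the same input give the outputs $y^i=z+d^i$, $i=1,2$. The assumptions are numbered as in [4].

**Assumption 1.** The plant is asymptotically stable, has known order $n$, and has static gain $\mu\ne0$. The input is bounded, and $|d(k)|\le\bar d$ for a known $\bar d$. □

**Assumption 2** (feedforward scheme only). The value $\rho=1/\mu$ is available. □

**Assumption 3.** The noises $d^1,d^2$ are stationary with zero mean, and $u,d^1,d^2$ are mutually uncorrelated. □

Given a nonzero reference model $M(q)$ and a weight $W(q)$, the model reference problem is

$$\min_H J_{MR}(H),\qquad J_{MR}(H)=\|(M-M_H)W\|^2.\tag{2}$$

Here $H$ is the row vector of controller gains, and $M_H$ is the closed-loop transfer function from the reference $\bar y$ to the output. VRFT works with the virtual references $M^{-1}y^i$ and passes all data through a filter $F(q)$.

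Limits as $N\to\infty$ are taken in the usual framework of [1], on which [4] also relies. The signals $u,d^1,d^2$ are jointly stationary and ergodic, and $u$ has a spectral density $\Phi_u$, so that $\Phi_z=|P|^2\Phi_u$. The filters $F$ and $FM^{-1}$ are stable, and all signals are in steady state. Ergodicity serves only to replace sample means by expectations, almost surely.

## III. Set Membership identification

The design theorem needs only that the uncertainty set be a polytope. For completeness, we recall the set used in [4] and prove its probabilistic guarantee.

### A. Uncertainty set

Let $\Omega$ be a polytope of a priori admissible parameters. For one dataset, let $\Delta(\theta)$ be the largest absolute one-step prediction error obtained by using $\theta$ and the measured outputs in (1). Define

$$\underline\lambda=\min_{\theta\in\Omega}\max\{\Delta(\theta)-\bar d,\,0\},\qquad \Theta(\alpha)=\{\theta\in\Omega:\Delta(\theta)\le\alpha\underline\lambda+\bar d\}$$

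for $\alpha\ge1$, and put $\Theta(\infty)=\Omega$. Each of these sets is a polytope.

### B. The inflation parameter

Suppose that the true parameter and noise sequence are drawn from a known distribution, with the parameter in $\Omega$. Fix the input and the initial condition. For each draw, let $a\in[1,\infty]$ be the least $\alpha$ for which the set built from the resulting data contains the drawn parameter. Simulate $N_s$ further independent draws, and let $\alpha_p^*$ be the $(p+1)$-th largest of their values of $a$.

**Proposition 1** ([4, Proposition 1]). Let $\epsilon,\beta\in(0,1)$ satisfy $\sum_{l=0}^p\binom{N_s}{l}\epsilon^l(1-\epsilon)^{N_s-l}\le\beta$. With probability at least $1-\beta$ over the simulations, $\mathcal P\{\theta^o\in\Theta(\alpha_p^*)\}\ge1-\epsilon$.

*Proof.* We use Wilks' order statistic argument [10]. Let $t\in[1,\infty]$ be the least value with $\mathcal P\{a\le t\}\ge1-\epsilon$. By minimality, $\mathcal P\{a\ge t\}\ge\epsilon$. The conclusion can fail only if $\alpha_p^*<t$, that is, if at most $p$ simulations have $a\ge t$. The number of such simulations is binomial with success probability at least $\epsilon$, so this event has probability at most $\beta$. ∎

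### C. State-space representation

Take the state

$$x(k)=\begin{bmatrix}y(k)&\cdots&y(k-n+1)&u(k-1)&\cdots&u(k-n+1)\end{bmatrix}^T.$$

Up to an additive noise term, a plant with parameter $\theta$ obeys $x(k+1)=Ax(k)+Bu(k)$ and $y=Cx$, where $C=[1\ 0\ \cdots\ 0]$. The first state equation is (1), and the others store past samples. Hence $A$ and $B$ are affine in $\theta$.

From now on, $\Theta$ is any polytope with vertices $\theta_1^V,\dots,\theta_{n_V}^V$, for instance $\Theta(\alpha_p^*)$.

## IV. VRFT with robust stability guarantees: both control schemes

### A. The control laws

The *feedforward* controller is

$$u=\rho\bar y+K(x-\mathbf f\bar y),$$

where the column $\mathbf f$ consists of $n$ ones followed by $n-1$ entries equal to $\rho$. The *integral* controller is

$$\eta(k+1)=\eta(k)+e(k),\qquad u=Kx+g(\eta+e),\qquad e=\bar y-y.$$

With $D=1-q^{-1}$, its input-output equation is $Du=KDx+ge$. Both laws therefore read

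$$\xi:=\nu-H\psi=0,\tag{3}$$

with the following entries, where $E=\begin{bmatrix}I&0\\-C&1\end{bmatrix}$.

| | Feedforward | Integral |
|---|---|---|
| $H$ | $K$ | $[K\ \ g]E=[K-gC\ \ \ g]$ |
| $\nu$ | $u-\rho\bar y$ | $Du$ |
| $\psi$ | $x-\mathbf f\bar y$ | $E^{-1}\begin{bmatrix}Dx\\ \bar y-y\end{bmatrix}$ |
| $f_H$ | $\rho-K\mathbf f$ | $g$ |
| $\mathcal A,\ \mathcal B$ | $A,\ B$ | $\begin{bmatrix}A&0\\-C&1\end{bmatrix},\ \begin{bmatrix}B\\0\end{bmatrix}$ |

We use only two properties, both read off from these definitions.

**(P1)** The residual $\xi$ is a linear time-invariant function of $(u,y,\bar y)$ with finite memory. The reference appears in it only through the term $-f_H\bar y$.

**(P2)** The closed-loop state matrix, for the state $x$ or $(x,\eta)$ respectively, is $\mathcal A+\mathcal BH$. The matrices $\mathcal A,\mathcal B$ are affine in $\theta$.

We write $\mathcal A_i,\mathcal B_i$ for their values at $\theta_i^V$.

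### B. Controller design

A superscript $i=1,2$ on $\nu$, $\psi$ or $\xi$ means evaluation at $(u,y,\bar y)=(u,y^i,M^{-1}y^i)$. For such signals, define the bilinear pairing

$$\langle a,b\rangle=\frac1{2N}\sum_{k=0}^{N-1}\Big(Fa^1(k)\,(Fb^2(k))^T+Fa^2(k)\,(Fb^1(k))^T\Big),$$

which satisfies $\langle a,b\rangle^T=\langle b,a\rangle$. Set

$$Q=\langle\psi,\psi\rangle,\qquad R=\langle\psi,\nu\rangle,\qquad J^N_{VR}(H)=\langle\xi,\xi\rangle.$$

The last quantity is the instrumental variable VRFT cost. In the notation of [4], $(Q,R)$ is $(Q_{N_d},R_{N_d})$ for the feedforward scheme and $(\mathcal Q_{N_d},\mathcal R_{N_d})$ for the integral scheme.

**Assumption 4.** $Q\succ0$. □

Finally, let $c_N=\langle\nu,\nu\rangle-R^TQ^{-1}R$. This number depends only on the filtered data.

**Theorem 1** ([4, Theorems 1 and 2]). Consider either scheme in the setting of Section II, under Assumptions 1–4.

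*(i)* Let $G=\gamma Q$ with $\gamma>0$, and put $H=LG^{-1}$. In the problem

$$\min_{L,\sigma}\ \sigma\quad\text{subject to}\quad\begin{bmatrix}\sigma+2LQ^{-1}R-R^TQ^{-1}GQ^{-1}R&L\\L^T&G\end{bmatrix}\succeq0,\tag{4}$$

the least feasible value of $\sigma$ at the gain $H$ is

$$\sigma_N(H)=\gamma\big(J^N_{VR}(H)-c_N\big).\tag{5}$$

Suppose also that, at almost every frequency,

$$|F|^2=\frac{|M|^2|M_H|^2|W|^2}{|f_H|^2\,\Phi_z},\tag{6}$$

which presupposes a nonzero denominator. Then (4) is asymptotically equivalent to (2), in the sense that

$$\gamma^{-1}\sigma_N(H)+c_N\longrightarrow J_{MR}(H)\quad\text{almost surely as }N\to\infty.\tag{7}$$

*(ii)* Let $G$ be any real square matrix and $L$ any real row vector. Suppose that there are symmetric matrices $P_i$ with

$$\begin{bmatrix}P_i&\mathcal A_iG+\mathcal B_iL\\(\mathcal A_iG+\mathcal B_iL)^T&G+G^T-P_i\end{bmatrix}\succ0,\qquad i=1,\dots,n_V.\tag{8}$$

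Then $G$ is invertible, and the gain $H=LG^{-1}$ makes the closed loop asymptotically stable for every $\theta\in\Theta$. □

We make two remarks on the statement.

First, [4] does not define the word "equivalent". Its proof establishes (5) and (7). Thus the limit in (7) has the same values, and hence the same minimizers, as $J_{MR}$ on any set of gains, provided each gain is evaluated with a filter satisfying (6). The offset $c_N$ can be dropped when the gains being compared share one filter. Section V-B shows that it cannot be dropped in general.

Second, part (ii) does not involve the data length, the filter or the relation $G=\gamma Q$. It therefore also covers Algorithms 2 and 3 of [4], which approximate the filter and relax that relation.

### C. Proof of Theorem 1

*The LMI.* Substitute $G=\gamma Q$ and $L=\gamma HQ$ in (4). By the Schur complement, the constraint is

$$\sigma/\gamma\ \ge\ HQH^T-2HR+R^TQ^{-1}R\ =\ \langle\nu-H\psi,\nu-H\psi\rangle-c_N.\tag{9}$$

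This proves (5).

*The limit.* Put $y=z=Pu$. By (P1), $\xi=S(q)u-f_H\bar y$ for some stable $S$. Closing the loop means imposing $\xi=0$, and by definition this gives $Pu=M_H\bar y$. So $S=f_HP/M_H$ whenever $f_H\neq0$. Taking instead the virtual reference $\bar y=M^{-1}Pu$ gives the noise-free residual

$$\xi^0=f_H\big(M_H^{-1}-M^{-1}\big)Pu.\tag{10}$$

The filter from $u$ to $F\xi^0$ is stable, since it equals $FS-f_HFM^{-1}P$.

By linearity, $F\xi^i$ is the sum of $F\xi^0$ and a stably filtered version of $d^i$. By Assumption 3, every term of $F\xi^1\cdot F\xi^2$ that contains a noise has zero mean. Ergodicity and Parseval's formula now give

$$J^N_{VR}(H)\to\mathbb E\big[(F\xi^0)^2\big]=\frac1{2\pi}\int_{-\pi}^{\pi}|M-M_H|^2\,\frac{|F|^2|f_H|^2\Phi_z}{|M|^2|M_H|^2}\,d\omega.$$

Under (6), the fraction equals $|W|^2$. Together with (5), this proves (7).

*Stability.* Let $v\ne0$ be a complex vector and let $|\tau|=1$. Evaluate the Hermitian form of (8) at $\begin{bmatrix}v\\-\tau v\end{bmatrix}$. The two terms in $P_i$ cancel, leaving

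$$\operatorname{Re}\big(\tau\,v^*(\mathcal A_iG+\mathcal B_iL)v\big)<\operatorname{Re}(v^*Gv).$$

Maximizing over $\tau$ shows that

$$|v^*(\mathcal AG+\mathcal BL)v|<|v^*Gv|\tag{11}$$

at every vertex of $\Theta$. By (P2), the left side is convex in $\theta$, so (11) holds throughout $\Theta$.

In particular, $Gv\ne0$ for every $v\ne0$. Hence $G$ is invertible and $\mathcal AG+\mathcal BL=(\mathcal A+\mathcal BH)G$. If $v^*$ is a left eigenvector of $\mathcal A+\mathcal BH$ with eigenvalue $\lambda$, then (11) reads $|\lambda|\,|v^*Gv|<|v^*Gv|$. Therefore $|\lambda|<1$. ∎

## V. Examples

This section is not needed for the proof. It compares the optimal gains of (2) and (4). For a fixed filter, (9) gives

$$\sigma_N(H)=\gamma(H-\hat H_N)Q(H-\hat H_N)^T,\qquad \hat H_N=R^TQ^{-1},$$

so (4) returns the gain $\hat H_N$.

### A. Example 1: Attainable reference model

Suppose that $M_{H^o}=M$ for some $H^o$. Fix any filter as in Section II for which the limit of $Q$ is positive definite.

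At $H=H^o$, equation (10) gives $\xi^0=0$. Each $F\xi^i$ is then a filtered version of $d^i$ alone, and it is uncorrelated with the data of the other experiment. Thus $R-Q(H^o)^T=\langle\psi,\xi\rangle\to0$, and so $\hat H_N\to H^o$. The LMI problem recovers a global minimizer of (2). This is the classical consistency property of VRFT [1].

### B. Example 2: Unattainable reference model

One might read the equivalence as saying that (4), built with the ideal filter, always returns a minimizer of (2) in the limit. This is false. The mechanism is the known bias of iteratively reweighted equation-error fitting [11].

Take the feedforward scheme with $n=1$, plant $z(k+1)=u(k)$ and $W=1$. Let $u$ consist of independent equiprobable signs, so that $\Phi_z=1$. Write $s=q^{-1}$ and choose

$$M=s\,m(s),\qquad m(s)=\tfrac13(4+s-2s^2).$$

This model has unit gain and the same delay as the plant. It is minimum phase, since the zeros $(1\pm\sqrt{33})/4$ of $m$ lie outside the unit disc.

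Here $M_K=(1-K)s/(1-Ks)$. For $|K|<1$, expanding in powers of $s$ gives

$$J_{MR}(K)=\frac73-2(1-K)m(K)+\frac{1-K}{1+K}=\frac23+2K^2\Big(1-\frac{2K}3+\frac1{1+K}\Big).$$

For $|K|>1$ or $K=1$, the Fourier series of $M_K$ contains no positive power of $s$, so $J_{MR}(K)\ge\|M\|^2=7/3$. At $K=-1$ the cost is infinite. Hence $K=0$ is the unique minimizer of (2).

At a gain $\kappa\in(-1,1)$, condition (6) is met by $F_\kappa=M/(1-\kappa s)$. On noise-free data,

$$F_\kappa\nu=\frac{s(m-1)}{1-\kappa s}\,u,\qquad F_\kappa\psi=\frac{s(sm-1)}{1-\kappa s}\,u.$$

The noises do not contribute to the limits of $Q$ and $R$. With $F_\kappa$, or any filter of the same modulus, the solution of (4) therefore tends to

$$T(\kappa)=\frac{\int_{-\pi}^{\pi}\operatorname{Re}\big[(m-1)\overline{(sm-1)}\big]\,p_\kappa\,d\omega}{\int_{-\pi}^{\pi}|sm-1|^2\,p_\kappa\,d\omega},\qquad p_\kappa=\frac{1-\kappa^2}{|1-\kappa s|^2},\quad s=e^{-j\omega}.$$

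*Filter fixed at the true optimum.* The coefficient vectors of $m-1$ and $sm-1$ are $\frac13(1,1,-2,0)$ and $\frac13(-3,4,1,-2)$. Their inner product is $-1/9$, and the second has squared norm $30/9$. Thus $T(0)=-1/30$, and (4) does not return the optimal gain.

*Filter varying with the gain.* The function $T$ is continuous. As $\kappa\downarrow-1$, the Poisson kernel $p_\kappa$ concentrates at $s=-1$, so $T(\kappa)\to(-2/3)/(-4/3)=1/2$. Since $T(0)<0$, there is a fixed point $\kappa_0\in(-1,0)$. Evaluating each gain with its own ideal filter, we obtain

$$\sigma_N(\kappa_0)\to0,\qquad \sigma_N(0)\to\gamma/270>0,$$

although $J_{MR}(\kappa_0)>J_{MR}(0)$. The offset in (7) is therefore necessary.

## VI. Conclusions

Under the assumptions of [4], both versions of its design theorem follow from three relations: the Schur complement (9), the residual identity (10) and the scalar inequality (11). The performance claim is an asymptotic identity between objectives. With informative data it yields an optimal gain when the reference model is attainable, but it need not do so otherwise. The stability guarantee holds in both cases.
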